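\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\tv}[1]{\Vert #1\Vert_{TV}}
\newcommand{\cell}[1]{\Vert #1\Vert_{\square}}
\newcommand{\hn}[1]{\Vert #1\Vert_{\cH}}

\title{A Short Proof of Stability and Robustness\\ for Closed-form Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential Bayesian Filtering tracks the hidden state of a Markov chain from a stream of observations. Cantelobre, Ciliberto, Guedj and Rudi carry it out in closed form by replacing the transition and observation kernels with learned Gaussian PSD Models. Their main theorem bounds the resulting total variation error uniformly in time. We give a short, self-contained proof of this theorem, with a smaller exponent in the sample size. The learning step rests on one inequality, obtained by counting sample points in small cubes and applying Taylor's formula. We need no operator concentration, effective dimension, interpolation inequality or Hilbert metric. We also correct one point of the original statement. The constant in the sample size can be taken independent of the mixing parameter when the target error is small in terms of that parameter, and an example shows that it cannot in general.
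\end{abstract}

\section{Introduction}

In Sequential Bayesian Filtering, one observes the outputs $y_1,\dots,y_k$ of a Hidden Markov Model and seeks the conditional law $\pi_k$ of its current state. Write $Q(u,x)$ for the density of a move from $u$ to $x$, and $G(x,y)$ for the density of the output $y$ in state $x$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
\pi_k(x)\ \propto\ G(x,y_k)\int Q(u,x)\,\pi_{k-1}(du).
\end{equation}
This recursion can rarely be evaluated exactly. \citet{CCGR} run it with approximations $\hat Q,\hat G$ taken among the Gaussian PSD Models of \citet{RC}, for which each step has a closed form. Their main result, entitled \emph{PSD filter robustness and stability}, says that the approximate filter forgets its initial error geometrically, and that the error due to learning $Q$ and $G$ stays small at all times.

Their proof, the only one we know, draws on two theories. For learning, it extracts an $L^2$ bound and a kernel norm bound from a proof of \citet{MBR}, which builds on the operator-theoretic analysis of Nystr\"om regression by \citet{RCR}. The Gagliardo--Nirenberg inequality then turns these into an $L^\infty$ bound. For filtering, it follows \citet{LO} in using Birkhoff's contraction theorem and two comparisons between total variation and the Hilbert metric. Among later works, \citet{DL} obtain uniform rates for Gaussian kernel regression at a fixed bandwidth, again by operator concentration and interpolation. \citet{DG26} bound the propagation of local errors for models that need not be mixing, at the price of a logarithmic factor.

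We rely on more elementary ideas. The analysis of regularized least squares through a \emph{sampling inequality} comes from \citet{WR}; see \citet{RZ} for infinitely smooth kernels, and \citet{Bel} for the use of approximation theory in place of concentration. Proving such inequalities by norming polynomials on small sets is standard \citep{JSW,Wen}, as is the passage through a band-limited function when the target is rough \citep{NW}. The representation of the filter by Markov kernels and the telescoping of its errors are those of \citet{DG01}; see also \citet[Chapter~4]{CMR}. The bound we use for these kernels is a form of the sharp total variation inequality of \citet{CF}, and we prove it directly.

\subsection*{Approach \& Contributions}

The recursion \eqref{eq:bayes} only requires the errors on $Q$ and $G$ to be small \emph{after integration in $x$}. In this weaker sense the kernels are learned at a polynomially faster rate than in $L^\infty$. We spend part of this gain on a bandwidth that is polynomially larger than the spacing of the sample. At the scale of that spacing, every candidate function is then a polynomial of fixed degree up to a negligible error, and the analysis becomes finite-dimensional. This gives:
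\begin{enumerate}
\item A direct proof of a learning bound (Theorem~\ref{thm:learning}), in which one inequality handles both the training points and the anchor points. It replaces the $L^\infty$ learning theorem of \citet{CCGR}, which we neither use nor reprove.
\item The stability and robustness theorem, with fewer samples (Theorem~\ref{thm:main}) and in its original form (Corollary~\ref{cor:original}).
\item An example showing that the original claim about the constant in the sample size needs the qualification we give it (Proposition~\ref{prop:example}).
\end{enumerate}

Section~\ref{sec:models} recalls the models. Sections~\ref{sec:learning} and~\ref{sec:filtering} state the results on learning and filtering, and Section~\ref{sec:sketch} outlines their proofs. Section~\ref{sec:extension} discusses the mixing parameter. Appendix~\ref{app:tools} lists the textbook facts we use, and Appendices~\ref{app:learning} and~\ref{app:main} contain the whole proof of the main theorem. The example is built in Appendix~\ref{app:example}.

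\paragraph{Notation} States lie in $E=(-1,1)^d$ and observations in $F=(-1,1)^{d'}$. Integrals over states are taken on $E$. We set $\tv{\mu}=|\mu|(E)$, and $\bar\mu=\mu/\mu(E)$ for a non-zero positive measure $\mu$. A kernel $R$ acts on measures by $\mu R(x)=\int R(u,x)\mu(du)$.

\section{Gaussian PSD Models}\label{sec:models}

Let $k_\eta(z,z')=e^{-\eta|z-z'|^2}$. An isotropic Gaussian PSD Model of order $M$ is a function
\[
z\mapsto\sum_{i,j=1}^M A_{ij}\,k_\eta(z,\tilde z_i)\,k_\eta(z,\tilde z_j),
\]
where the matrix $A$ is positive semi-definite. The $\tilde z_i$ are called anchor points. The square of a linear combination of the functions $k_\eta(\cdot,\tilde z_i)$ is the case where $A$ has rank one. If one precision per coordinate is allowed, the family is closed under products, partial evaluation and integration of variables over a cube, with explicit formulas \citep{RC}. These formulas make the filter computable. They play no part in the error analysis.

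\section{Learning the transition and observation kernels}\label{sec:learning}

We treat both kernels as a function $f(x,y)\ge0$ on $\Omega=E\times(-1,1)^p$, and we put $D=d+p$. For $G$ we have $p=d'$. For $Q$ we have $p=d$, and $y$ stands for the previous state $u$.

\begin{assumption}[Smooth square root]\label{ass:smooth}
We have $\beta>D/2$, and $g=\sqrt f$ is a continuous function in the Sobolev space $W_2^\beta(\Omega)$.
\end{assumption}

This is no restriction on the theorem of \citet{CCGR}. Its hypothesis is phrased with sums of squares, but its constant is a function of $\Vert\sqrt Q\Vert_{W_2^\beta}$ and $\Vert\sqrt G\Vert_{W_2^\beta}$, which must therefore be finite, and its exponents require $\beta>D/2$.

\subsection{Learning algorithm}

We use the algorithm \textsc{LearnRankOne} of \citet{CCGR}, which goes back to \citet{MBR}. Its parameters are $n,M,\eta,\lambda$. Draw a family $X$ of $n$ training points and a family $\tilde X$ of $M$ anchor points, independently and uniformly in $\Omega$. Let $\cH$ be the reproducing kernel Hilbert space of $k_\eta$ on $\R^D$, and let $\cH_M$ be the span of the $k_\eta(\cdot,\tilde z)$ with $\tilde z\in\tilde X$. For a finite family $Z$, write $\Vert v\Vert_Z^2=|Z|^{-1}\sum_{z\in Z}v(z)^2$. The output is
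\begin{equation}\label{eq:krr}
\hat f=\hat g^2,\qquad
\hat g=\operatorname*{arg\,min}_{v\in\cH_M}\ \Vert v-g\Vert_X^2+\lambda\hn{v}^2 .
\end{equation}

\subsection{Learning rates}

\begin{theorem}\label{thm:learning}
Let $f$ satisfy Assumption~\ref{ass:smooth}, and fix $s$ with $d/2\le s<\beta-p/2$. Given an integer $J\ge2$, set
\begin{equation}\label{eq:tuning}
h=J^{-(s+p/2)/\beta},\qquad \eta=h^{-2},\qquad \lambda=h^{2\beta+D}.
\end{equation}
If $\delta\in(0,1)$ and $\min(M,n)\ge CJ^D\log(J/\delta)$, then with probability at least $1-\delta$,
\[
\sup_\Omega\hat f\le C\Vert g\Vert_{W_2^\beta(\Omega)}^2
\quad\text{and}\quad
\sup_y\int|\hat f(x,y)-f(x,y)|\,dx\le C\Vert g\Vert_{W_2^\beta(\Omega)}^2\,J^{-s}.
\]
The constant $C$ depends only on $\beta,d,p,s$.
\end{theorem}

The proof is in Appendix~\ref{app:learning}. What matters below is that $s$ may exceed $\beta-D/2$, the exponent for uniform approximation.

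\section{Filtering with the learned kernels}\label{sec:filtering}

\subsection{Setting and PSD filter}

Fix any sequence $(y_k)_{k\ge1}$ in $F$, and let $\hat Q,\hat G$ be given by \eqref{eq:krr}. Put
\[
R_k(u,x)=Q(u,x)G(x,y_k),\qquad \hat R_k(u,x)=\hat Q(u,x)\hat G(x,y_k).
\]
Starting from probability measures $\pi_0$ and $\hat\pi_0$, the optimal filter and the PSD filter are
\[
\pi_k=\overline{\pi_{k-1}R_k},\qquad \hat\pi_k=\overline{\hat\pi_{k-1}\hat R_k}.
\]
When $\hat\pi_0$ is a Gaussian PSD Model, the second sequence is the output of the algorithm \textsc{PSDFilter} of \citet{CCGR}.

\subsection{Stability and robustness}

\begin{assumption}[Mixing]\label{ass:mixing}
For some $\sigma\in(0,1)$ and some probability density $\xi$ on $E$, we have $\sigma\xi(x)\le R_k(u,x)\le\xi(x)/\sigma$ for all $k\ge1$ and $u,x\in E$.
\end{assumption}

We write $\tau=(1-\sigma^2)/(1+\sigma^2)$. Conditions on $M$ and $n$ apply to each kernel with its own dimension: $D=2d$ for $Q$, and $D=d+d'$ for $G$.

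\begin{theorem}[Stability and robustness]\label{thm:main}
Let $Q,G$ satisfy Assumptions~\ref{ass:smooth} and~\ref{ass:mixing}, and let $S$ bound the $W_2^\beta$ norms of $\sqrt Q$ and $\sqrt G$. Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Learn each kernel with $\eta,\lambda$ given by \eqref{eq:tuning} and \eqref{eq:J}, and with
\begin{equation}\label{eq:size}
\min(M,n)\ \ge\ C_0\,(\sigma^4\varepsilon)^{-\frac{D}{\beta-D/2+d/4}}\log(1/\delta),
\end{equation}
where $C_0$ depends only on $S,\beta,d,d'$. With probability at least $1-2\delta$, for all $\pi_0,\hat\pi_0$ and all $k\ge0$, the measure $\hat\pi_k$ is well defined and
\[
\tv{\pi_k-\hat\pi_k}\le\frac{\tau^k}{\sigma^2}\tv{\pi_0-\hat\pi_0}+\frac\varepsilon\sigma .
\]
\end{theorem}

The main theorem of \citet{CCGR} follows by comparing exponents.

\begin{corollary}[Original form]\label{cor:original}
In the setting of Theorem~\ref{thm:main}, let $\varepsilon\le1/2$ and replace \eqref{eq:size} by
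\[
M\ge C'\log^D\Big(\frac1\varepsilon\Big)\log\Big(\frac1{\varepsilon\delta}\Big)\,\varepsilon^{-\frac D{\beta-D/2}},
\qquad
n\ge C'\varepsilon^{-\frac D{\beta-D/2}}\log\frac1\delta .
\]
With probability at least $1-6\delta$, for all $k$,
\begin{equation}\label{eq:original}
\tv{\pi_k-\hat\pi_k}\le\frac{2}{\sigma^2\log3}\,\tau^{k-1}\tv{\pi_0-\hat\pi_0}+\frac\varepsilon\sigma .
\end{equation}
For $\varepsilon\le\sigma^{16\beta/d}$ one can take $C'=C_1$, a constant depending only on $S,\beta,d,d'$. For the remaining $\varepsilon$ one can take $C'=C_1\sigma^{-4D/(\beta-D/2)}$.
\end{corollary}

Both results are proved in Appendix~\ref{app:main}. The corollary differs from the printed statement in three respects.

First, that statement omits $\sigma$ from the arguments of $C'$ for every $\varepsilon$. Read literally, this is false, as Section~\ref{sec:extension} shows. Second, it allows any $\varepsilon>0$, although its condition on $M$ becomes empty at $\varepsilon=1$. Our bound $1/2$ can be replaced by any number below $1$. Third, it leaves $\eta$ and $\lambda$ unspecified. The original proof also takes them of the form $h^{-2}$ and $h^{2\beta+D}$, but our bandwidth $h$ decreases more slowly with $\varepsilon$.

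\section{Sketch of the proofs of Theorems~\ref{thm:learning} and~\ref{thm:main}}\label{sec:sketch}

Cut $\Omega$ into $J^D$ equal cubes $B$, called cells, and measure all errors in the norm
\begin{equation}\label{eq:cellnorm}
\cell{v}^2=J^{-D}\sum_B\sup_B v^2 ,
\end{equation}
a rescaled Wiener amalgam norm. It controls the supremum of $v$ and its integrals in $x$. On a cell, a function of $\cH$ is nearly a polynomial, and a polynomial stays above half its maximum on a fixed fraction of the cell. Hence any evenly spread family $Z$ satisfies
\[
\cell{v}\le C\big(\Vert v\Vert_Z+\sqrt\lambda\hn{v}\big),\qquad v\in\cH .
\]
With $Z=\tilde X$, this says that projecting onto $\cH_M$ costs little. With $Z=X$, it says that two functions with a small objective in \eqref{eq:krr} are close to each other. Theorem~\ref{thm:learning} follows by comparing $\hat g$ with the projection of a Fourier truncation of $g$.

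For Theorem~\ref{thm:main}, we write $k$ steps of the optimal filter as one reweighting followed by $k$ Markov kernels. The reweighting expands total variation by at most $\sigma^{-2}$, and each kernel contracts it by $\tau$. The errors made at successive steps are therefore summed by a geometric series.

\section{Extension: the role of the mixing parameter}\label{sec:extension}

The argument printed in \citet{CCGR} ends once each one-step error is bounded by $\varepsilon/\sigma$. Summing these errors costs further powers of $\sigma$. Our smaller exponent absorbs them when $\varepsilon$ is small. The next result shows that no proof can absorb them for all $\varepsilon$.

\begin{proposition}\label{prop:example}
Let $d=d'=1$, $\beta=3$ and $\delta=1/20$, so that $D/(\beta-D/2)=1$. There is an absolute constant $S$ with the following property. Fix any $C'>0$, let $\varepsilon$ be small enough, and put $\sigma=2\varepsilon$ and $n=\lceil C'\varepsilon^{-1}\log(1/\delta)\rceil$. There are two models $(Q,G^1)$ and $(Q,G^2)$, satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:mixing} for all observations, such that:
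\begin{itemize}
\item $\Vert\sqrt Q\Vert_{W_2^3}\le S$ and $\Vert\sqrt{G^1}\Vert_{W_2^3}=\Vert\sqrt{G^2}\Vert_{W_2^3}\le S$;
\item if $y_k=0$ for all $k$ and $\hat\pi_0=\pi_0$, then for any $M,\eta,\lambda$, in one of the two models the probability that \eqref{eq:original} holds for all $k$ is less than $1-6\delta$.
\end{itemize}
\end{proposition}

The proof, in Appendix~\ref{app:example}, is the usual two-point argument with a bump that the sample misses. It is independent of the other proofs.

\appendix

\section{Tools and notation}\label{app:tools}

The symbol $\lesssim$ hides a factor depending only on $\beta,d,p,s$, and $\cF$ is the Fourier transform on $\R^D$.

\paragraph{Sobolev spaces} We use three facts, valid for real $\beta>D/2$ \citep[Sections~1.3--1.4]{Gri}. There is a bounded extension operator from $W_2^\beta(\Omega)$ to $W_2^\beta(\R^D)$. The squared norm of the latter space is equivalent to $\int(1+|\omega|^2)^\beta|\cF v|^2d\omega$. On a cube $T$ of side $2$, $\sup_T|v|\lesssim\Vert v\Vert_{W_2^\beta(T)}$. The squared norm on $T$ is a sum of integrals of non-negative functions over $T$ and, for fractional $\beta$, over $T\times T$. Summing over disjoint cubes of side $2$ thus gives
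\begin{equation}\label{eq:sobolev}
\sum_T\sup_Tv^2\lesssim\int(1+|\omega|^2)^\beta|\cF v(\omega)|^2d\omega .
\end{equation}

\paragraph{The Gaussian space} For $\eta=h^{-2}$, the space $\cH$ consists of the continuous $v\in L^2(\R^D)$ for which
\begin{equation}\label{eq:rkhs}
\hn{v}^2=c_D\,h^{-D}\int e^{h^2|\omega|^2/4}|\cF v(\omega)|^2d\omega
\end{equation}
is finite, where $c_D>0$ depends only on $D$ \citep[Theorem~10.12]{Wen}. By Fourier inversion and Cauchy--Schwarz, each derivative of order $m$ satisfies
\begin{equation}\label{eq:derivative}
\sup|\partial^\alpha v|\le C_D\hn{v}\Big(h^D\int|\omega|^{2m}e^{-h^2|\omega|^2/4}d\omega\Big)^{1/2}=C_{D,m}\,h^{-m}\hn{v}.
\end{equation}

\paragraph{Chernoff's bound} A binomial variable with mean $N$ lies in $[N/2,3N/2]$ with probability at least $1-2e^{-N/12}$.

\section{Proof of Theorem~\ref{thm:learning}}\label{app:learning}

Since $\hat g$ is linear in $g$, we may assume $\Vert g\Vert_{W_2^\beta(\Omega)}=1$. We have $h=J^{-\theta}$ with $\theta=(s+p/2)/\beta\in(0,1)$. Put $m=\lceil\theta(\beta+D/2)/(1-\theta)\rceil$, which does not depend on $J$. Then
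\begin{equation}\label{eq:m}
1/J\le h\qquad\text{and}\qquad (hJ)^{-m}\le h^{\beta+D/2}=\sqrt\lambda .
\end{equation}

\subparagraph{The random event}
Polynomials of degree less than $m$ form a finite-dimensional space. So there is an integer $L=L(m,D)\ge1$ such that every such polynomial $P$ satisfies
\begin{equation}\label{eq:poly}
\operatorname{diam}(B)\,\sup_B|\nabla P|\le\frac L2\sup_B|P|
\end{equation}
when $B$ is the unit cube, and hence, by scaling, when $B$ is any cube. Partition each of the $J^D$ cells into $L^D$ equal subcubes. Call a finite family $Z$ in $\Omega$ \emph{balanced} if every subcube contains between $1/2$ and $3/2$ times $|Z|(JL)^{-D}$ of its points. By Chernoff's bound and a union bound, $X$ and $\tilde X$ are both balanced with probability at least $1-\delta$, provided that
\[
\min(M,n)\ge12(JL)^D\log\big(4(JL)^D/\delta\big).
\]
This holds for $C$ large enough. The rest of the proof is deterministic and takes place on this event.

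\begin{lemma}[Sampling inequality]\label{lem:sampling}
Let $Z$ be balanced. Then $\Vert v\Vert_Z\lesssim\cell{v}$ for every bounded $v$, and
\begin{equation}\label{eq:sampling}
\cell{v}\lesssim\Vert v\Vert_Z+\sqrt\lambda\hn{v}\qquad\text{for every }v\in\cH .
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because a cell contains at most $\frac32|Z|J^{-D}$ points of $Z$. For the second, let $P$ be the Taylor polynomial of $v$ of degree $m-1$ at the center of a cell $B$. By \eqref{eq:derivative} and \eqref{eq:m}, $\sup_B|v-P|\le r$ for some $r\lesssim\sqrt\lambda\hn{v}$ independent of $B$. Choose a subcube $B'\subset B$ on which $|P|$ has the same supremum as on $B$. By \eqref{eq:poly}, $|P|\ge\frac12\sup_B|P|$ throughout $B'$. Therefore
\[
\sup_B|v|\le2|P(z)|+r\le2|v(z)|+3r\qquad\text{for all }z\in B'.
\]
Square this and average it over the points of $Z$ in $B'$, of which there are at least $\frac12|Z|(JL)^{-D}$. Averaging over the cells then gives $\cell{v}^2\le16L^D\Vert v\Vert_Z^2+18r^2$.
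\end{proof}

\subparagraph{Approximating $g$ in $\cH$}
Extend $g$ to $\R^D$ with Sobolev norm $\lesssim1$, and define $g_h$ by $\cF g_h=\mathbf 1_{\{|\omega|\le1/h\}}\cF g$. By \eqref{eq:rkhs}, $\hn{g_h}^2\lesssim h^{-D}$, that is, $\sqrt\lambda\hn{g_h}\lesssim h^\beta$. Applying \eqref{eq:sobolev} to $z\mapsto(g-g_h)(z/J)$ and the cubes $JB$ gives
\[
\cell{g-g_h}^2\lesssim\int_{|\omega|>1/h}\Big(1+\frac{|\omega|^2}{J^2}\Big)^\beta|\cF g|^2d\omega
\le\int(2h^2|\omega|^2)^\beta|\cF g|^2d\omega\lesssim h^{2\beta}.
\]

\subparagraph{Using the anchor points}
Let $w$ be the orthogonal projection of $g_h$ onto $\cH_M$. Both $w$ and $g_h-w$ have $\cH$-norm at most $\hn{g_h}$. By the reproducing property, $g_h-w$ vanishes on $\tilde X$. So \eqref{eq:sampling} with $Z=\tilde X$ gives $\cell{g_h-w}\lesssim h^\beta$, and hence
\begin{equation}\label{eq:w}
\cell{w-g}+\sqrt\lambda\hn{w}\lesssim h^\beta .
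\end{equation}

\subparagraph{Using the training points}
Put $\cE(v)=\Vert v-g\Vert_X+\sqrt\lambda\hn{v}$. The minimality of $\hat g$ in \eqref{eq:krr} gives $\cE(\hat g)\le\sqrt2\,\cE(w)$. The first claim of Lemma~\ref{lem:sampling} and \eqref{eq:w} give $\cE(w)\lesssim h^\beta$. By \eqref{eq:sampling} with $Z=X$ and the triangle inequality, $\cell{\hat g-w}\lesssim\cE(\hat g)+\cE(w)\lesssim h^\beta$. With \eqref{eq:w}, the error $e=\hat g-g$ therefore satisfies
\[
\cell{e}\lesssim h^\beta=J^{-s-p/2}.
\]

\subparagraph{Bounding $\hat f-f$}
Keeping one cell in \eqref{eq:cellnorm} gives $\sup_\Omega|e|\le J^{D/2}\cell{e}\lesssim J^{d/2-s}\le1$. Thus $|g|+|\hat g|\lesssim1$ on $\Omega$, which proves the first bound of the theorem and shows that $|\hat f-f|\lesssim|e|$. For fixed $y$, the slice $E\times\{y\}$ meets each cell in a set of $d$-dimensional volume at most $(2/J)^d$. Hence
\[
\int e(x,y)^2dx\le(2/J)^d\sum_B\sup_Be^2=2^dJ^p\cell{e}^2\lesssim J^{-2s},
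\]
and Cauchy--Schwarz gives the second bound.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Propagation of errors}

If $\mu,\nu$ are finite positive measures with $\mu(E)\ge\nu(E)>0$, then $\bar\mu-\bar\nu\le(\mu-\nu)/\mu(E)$. Taking positive parts,
\begin{equation}\label{eq:normalize}
\tv{\bar\mu-\bar\nu}=2(\bar\mu-\bar\nu)^+(E)\le\frac{2(\mu-\nu)^+(E)}{\mu(E)}.
\end{equation}
For $j\le k$ and a probability measure $\mu$, put $\Phi_{j,k}(\mu)=\overline{\mu R_{j+1}\cdots R_k}$.

\begin{lemma}[Forgetting]\label{lem:forget}
Under Assumption~\ref{ass:mixing}, all probability measures $\mu,\nu$ satisfy
\[
\tv{\Phi_{j,k}(\mu)-\Phi_{j,k}(\nu)}\le\sigma^{-2}\tau^{k-j}\tv{\mu-\nu}.
\]
\end{lemma}

\begin{proof}
Set $b_k=1$ and, for $i=k,\dots,j+1$,
\[
b_{i-1}(u)=\int R_i(u,x)b_i(x)\,dx,\qquad P_i(u,x)=\frac{R_i(u,x)b_i(x)}{b_{i-1}(u)}.
\]
The $P_i$ are Markov kernels. The intermediate factors $b_i$ cancel in their product, so $\Phi_{j,k}(\mu)=\overline{b_j\mu}\,P_{j+1}\cdots P_k$. Mixing gives $0<\sup b_j\le\sigma^{-2}\inf b_j$. Since $(\mu-\nu)^\pm(E)=\frac12\tv{\mu-\nu}$, inequality \eqref{eq:normalize} yields $\tv{\overline{b_j\mu}-\overline{b_j\nu}}\le\sigma^{-2}\tv{\mu-\nu}$.

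It remains to show that each $P=P_i$ contracts by $\tau$. Mixing gives
\[
\sigma^4P(u,x)P(u',x')\le P(u',x)P(u,x'),
\]
because this holds for $R_i$ and both sides carry the same factors $b_i,b_{i-1}$. Fix a measurable set $A$. Put $q=P(u,A)$, $q'=P(u',A)$, $r=\sqrt{q(1-q')}$ and $r'=\sqrt{q'(1-q)}$. Integrating over $x\in A$ and $x'\notin A$ gives $\sigma^2r\le r'$, that is, $r-r'\le\tau(r+r')$. Also $r+r'\le1$ by the inequality of arithmetic and geometric means. Hence
\[
q-q'=r^2-r'^2\le\tau(r+r')^2\le\tau .
\]
So $P(\cdot,A)$ has oscillation at most $\tau$, and $(\mu-\nu)P(A)\le\frac\tau2\tv{\mu-\nu}$ for all probability measures $\mu,\nu$. The supremum over $A$ gives $\tv{\mu P-\nu P}\le\tau\tv{\mu-\nu}$.
\end{proof}

\subsection{Bound with approximate kernels}

Let $\Delta=\sup_{j,u}\int|R_j(u,x)-\hat R_j(u,x)|\,dx$, and suppose that $\Delta<\sigma$. The measure $\hat\pi_{j-1}R_j$ has mass at least $\sigma$ and lies within $\Delta$ of $\hat\pi_{j-1}\hat R_j$. By induction every $\hat\pi_j$ is well defined, and \eqref{eq:normalize} gives $\tv{\hat\pi_j-\Phi_{j-1,j}(\hat\pi_{j-1})}\le2\Delta/\sigma$. Now write
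\[
\hat\pi_k-\pi_k=\Phi_{0,k}(\hat\pi_0)-\Phi_{0,k}(\pi_0)
+\sum_{j=1}^k\Big[\Phi_{j,k}(\hat\pi_j)-\Phi_{j,k}\big(\Phi_{j-1,j}(\hat\pi_{j-1})\big)\Big].
\]
Applying Lemma~\ref{lem:forget} to each difference and using $1-\tau\ge\sigma^2$, we obtain
\begin{equation}\label{eq:deterministic}
\tv{\hat\pi_k-\pi_k}\le\frac{\tau^k}{\sigma^2}\tv{\hat\pi_0-\pi_0}+\frac{2\Delta}{\sigma^5}.
\end{equation}

\subsection{Putting the bounds together}

For each kernel, put $a=\beta-D/2>0$ and $t=a+d/4$. Since $\beta-p/2=a+d/2$, the interval $(\max(t,d/2),\,\beta-p/2)$ is non-empty. Choose
\begin{equation}\label{eq:J}
s=\text{the midpoint of this interval},\qquad J=\Big\lceil\big(K/(\sigma^4\varepsilon)\big)^{1/s}\Big\rceil,
\end{equation}
where $K>1$ is fixed below. As $s>t$ and $\delta\le1/2$,
\[
J^D\log(J/\delta)\lesssim J^{Ds/t}\log(1/\delta)\lesssim\big(K/(\sigma^4\varepsilon)\big)^{D/t}\log(1/\delta).
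\]
So if $C_0$ is large enough in terms of $K,\beta,d,d'$, then \eqref{eq:size} lets us apply Theorem~\ref{thm:learning} to both kernels. With probability at least $1-2\delta$,
\[
\Delta\le(\sup G)\,\sup_u\int|Q-\hat Q|\,dx+(\sup\hat Q)\,\sup_y\int|G-\hat G|\,dx
\le C_2S^4\,\frac{\sigma^4\varepsilon}K,
\]
where $C_2$ depends only on $\beta,d,d'$. Take $K=2+2C_2S^4$. Then $\Delta\le\sigma^4\varepsilon/2<\sigma$, and \eqref{eq:deterministic} proves the theorem.\qed

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Take $C_1=C_0(\log2)^{-d-\max(d,d')}$. Since $\varepsilon\le1/2$, the hypotheses give $\min(M,n)\ge C_0(C'/C_1)\,\varepsilon^{-D/a}\log(1/\delta)$. If $\varepsilon\le\sigma^{16\beta/d}$, then $\sigma^4\ge\varepsilon^{d/(4a)}$, so $(\sigma^4\varepsilon)^{-D/t}\le\varepsilon^{-D/a}$. In all cases $(\sigma^4\varepsilon)^{-D/t}\le\sigma^{-4D/a}\varepsilon^{-D/a}$, because $t>a$. Thus \eqref{eq:size} holds for both choices of $C'$. Finally, $\tau\le1\le2/\log3$.
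\end{proof}

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

We embed a three-state chain in $E$. Take disjoint closed intervals $I_1,I_2,I_3\subset E$ with centers $o_1,o_2,o_3$. Take a smooth non-negative partition of unity $(\chi_i)$ on $[-1,1]$ with $\chi_i=1$ on $I_i$. Take smooth $\psi_j\ge0$ supported in $I_j$, with $\int\psi_j^2=1$ and $\psi_j(o_j)>0$. Finally, take $\zeta\in C_c^\infty((-1,1)^2)$ with $\int\zeta(x,y)dy=0$ for all $x$, $\zeta(\cdot,0)\ge0$ and $\zeta(0,0)>0$. None of these depends on $\varepsilon$ or $C'$. Throughout, $\varepsilon$ is small enough in terms of $C'$.

\subparagraph{The transition kernel}
Let $w=(4\sigma^2,4\sigma^2,4\sigma)$, $c=1-\sum_jw_j\ge1/2$ and $P_{ij}=c\mathbf 1_{i=j}+w_j$. Define
\[
V_j(u)=\sum_i\chi_i(u)\sqrt{P_{ij}},\qquad
\sqrt{Q(u,x)}=\sum_j\frac{V_j(u)}{|V(u)|}\psi_j(x).
\]
Then $Q$ is a Markov kernel, and $Q(u,\cdot)=\sum_jP_{ij}\psi_j^2$ for $u\in I_i$. The vector $V(u)$ is a convex combination of non-negative unit vectors, so $1/\sqrt3\le|V(u)|\le1$. Hence $\sqrt Q$ is bounded in $W_2^3$ uniformly in $\sigma$. As $V_j\ge\sqrt{w_j}$, we also have $\sum_jw_j\psi_j^2\le Q(u,\cdot)\le\sum_j\psi_j^2$.

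\subparagraph{The observation kernels}
Let $\rho=1/(4\sqrt n)$ and, for $i=1,2$,
\[
G^i(x,y)=\frac12-\frac14\chi_3(x)\cos(\pi y)+\rho^2\zeta\Big(\frac{x-o_i}\rho,\frac y\rho\Big).
\]
The last term is supported in a square of area $4\rho^2$ on which $\chi_3=0$. So $G^i$ takes values in $[1/4,3/4]$, and it integrates to $1$ in $y$. On the square, the derivatives of $\sqrt{G^i}$ of order at most $3$ are $O(1/\rho)$, and elsewhere they are $O(1)$. The $W_2^3$ norms are therefore bounded by an absolute constant. They are equal for $i=1,2$, by translation of the square. Assumption~\ref{ass:mixing} holds for all observations with $\xi=\sigma\psi_1^2+\sigma\psi_2^2+(1-2\sigma)\psi_3^2$.

\subparagraph{The optimal filters are far apart}
Consider the first model with all $y_k=0$. The numbers $\gamma_j=2\int\psi_j(x)^2G^1(x,0)dx$ are $(1+\kappa,1,1/2)$, where
\[
\kappa=2\rho^3\int\psi_1(o_1+\rho x)^2\zeta(x,0)\,dx
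\]
is of exact order $\varepsilon^{3/2}$ as $\varepsilon\to0$ with $C'$ fixed. From time $1$ on, the filter is supported in $I_1\cup I_2\cup I_3$. At each step, the row vector of its three masses is multiplied by the positive matrix $P\operatorname{diag}(\gamma)$ and normalized. By Perron's theorem, it converges to a positive probability vector $q$ which is a left eigenvector: $\Lambda q_j=\gamma_j(cq_j+w_j)$ for some $\Lambda>0$. The equation for $j=1$ gives $\Lambda>c(1+\kappa)$. The other two then give
\[
q_2=\frac{w_2}{\Lambda-c}\le\frac{8\sigma^2}\kappa,\qquad q_3=\frac{w_3}{2\Lambda-c}\le8\sigma .
\]
Since $\sigma=2\varepsilon$, we get $q_1\to1$ as $\varepsilon\to0$. In the same way, the filter of the second model concentrates on $I_2$. So for small $\varepsilon$ there is a time $k$ at which the two optimal filters are at total variation distance greater than $1$.

\subparagraph{The learned filters coincide}
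Run the algorithm on both models with the same random points. With probability at least $1-2n\rho^2=7/8$, no training point for $G$ falls in either square, and the two runs are identical. The right-hand side of \eqref{eq:original} equals $\varepsilon/\sigma=1/2$. On this event, by the triangle inequality, \eqref{eq:original} fails at time $k$ for at least one model. For one of the two models it therefore fails with probability at least $7/16>6\delta$.\qed

\end{document}
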